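# An $O(n^3\epsilon^{-3/2})$ Complexity Bound for Nonconvex Optimization from Conic Cubic Interpolation, without a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao's adaptive conic cubic overestimation method fits a conic model with a cubic term to the function values and gradients at two successive points. The fit exists only if a certain discriminant is nonnegative. We prove that this solvability condition can replace Lipschitz continuity of the Hessian in the complexity theory of nonconvex optimization, at the price of a factor $n^3$.

Let $f:R^n\to R$ be twice continuously differentiable and bounded below, with initial gap $\Delta$. Suppose that every descent step can be fitted with a cubic weight not exceeding a known $\sigma$. We give a randomized second order method that stops within distance $\sqrt{\epsilon/\sigma}$ of a point with gradient norm at most $\epsilon$. With high probability it uses $O(n^3\sqrt\sigma\,\Delta\,\epsilon^{-3/2})$ iterations, plus a logarithmic term. If the gradient is $L$-Lipschitz, at most $1+L/\sqrt{\sigma\epsilon}$ further gradient steps reach such a point. We assume no convexity, no bound on the horizontal vectors and no modulus of continuity of the Hessian. The absolute constant in the bound is very large.

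**Key words.** conic model, cubic overestimation, interpolation condition, iteration complexity, randomized method, unconstrained optimization

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable, bounded below and possibly nonconvex. Its gradient and Hessian are denoted by $g$ and $H$. A point is *$\epsilon$-stationary* if $\|g(x)\|\le\epsilon$.

If $g$ is Lipschitz continuous, steepest descent finds such a point in $O(\epsilon^{-2})$ iterations. In high dimension no method does better, whichever derivatives it evaluates [7]; see [8] for fixed dimension. If $H$ is Lipschitz continuous, cubic regularization needs only $O(\epsilon^{-3/2})$ iterations [4, 5], and this bound is sharp for that method [6].

Several weaker hypotheses have been studied. A Hölder continuous Hessian gives an exponent between $3/2$ and $2$ [9]. The Lipschitz constant may be allowed to grow with the gradient, or be replaced by a local measure of the Taylor error [10, 11]. A nonconvex form of self-concordance gives $O(\epsilon^{-2})$ [12]. All of these hypotheses control the error of the quadratic Taylor model.

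Conic models, due to Davidon [2] and Sorensen [3], were designed for functions on which that error is large. Zhao [1] combined them with a cubic term:

$$c_k(s)=f(x_k)+\frac{g(x_k)^Ts}{1+h_k^Ts}+\frac{s^TB_ks}{2(1+h_k^Ts)^2}+\frac{\sigma_k}{3}\|s\|^3.\tag{1.2}$$

Here $B_k$ and the horizontal vector $h_k$ are chosen to interpolate the previous function value and gradient. That paper asks whether the complexity of cubic regularization is retained. It assumes a Lipschitz gradient, but not a Lipschitz Hessian. Its Theorem 5.4 contains a bound $c_8\epsilon^{-3/2}$. However, this requires $\sigma_0$ to be at least of order $1/\epsilon$, and $c_8$ is proportional to $\sqrt{\sigma_0}$. So the bound is still of order $\epsilon^{-2}$, and in view of [7] it may seem that nothing better is possible.

There is one more hypothesis in [1], which its analysis does not use: the interpolation equation must have a real root. We show that this hypothesis, imposed on all descent steps with weights at most $\sigma$, is enough for the exponent $3/2$. If also $g$ is $L$-Lipschitz, then with high probability an $\epsilon$-stationary point is found with

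$$O\Big(n^3\sqrt\sigma\,\Delta\,\epsilon^{-3/2}+\frac{L}{\sqrt{\sigma\epsilon}}+\text{a logarithmic term}\Big)$$

evaluations of $f$, $g$ and $H$ (Theorem 5.3). Without any Lipschitz condition, we obtain a point close to an $\epsilon$-stationary one. The bound is attained by a new randomized algorithm, and we make no claim about the algorithm of [1].

The difficulty is that negative curvature no longer guarantees a useful decrease, because $f$ may level off almost at once. We show that when a Newton-like step cannot be certified, a long random step reaches a point where $f$ is hardly larger and the derivatives are much smaller. A single potential function pays for both kinds of step.

Two ideas are borrowed. For $\sigma=0$, Davidon's solvability inequality is the two-point form of a nonpositive Schwarzian derivative, and Lemmas 3.1 and 3.2 are versions, with a cubic error, of the Koebe principle of one-dimensional dynamics [13]. The plan of acting as if $f$ were convex and exploiting any failure follows [14].

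Section 2 states the interpolation condition and the algorithm. Section 3 derives estimates along a line. Section 4 shows that the algorithm can stop only near an $\epsilon$-stationary point. Section 5 bounds the number of iterations, and Section 6 gives conclusions.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $M[u]=u^TMu$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

## 2. The Interpolation Condition and the Algorithm

Let $s=x_{k+1}-x_k$. Consider the model (1.2) around $x_{k+1}$ with weight $\sigma'$, and put

$$\gamma=1-h_{k+1}^Ts,\qquad \beta=s^TB_{k+1}s,\qquad \tau'=\sigma'\|s\|^3.$$

Matching the value and the slope along $s$ at $x_k$ means

$$f_k=f_{k+1}-\frac{g_{k+1}^Ts}{\gamma}+\frac{\beta}{2\gamma^2}+\frac{\tau'}3,\qquad g_k^Ts=\frac{g_{k+1}^Ts}{\gamma^2}-\frac{\beta}{\gamma^3}-\tau'.$$

Eliminating $\beta$ gives equation (2.11) of [1]:

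$$(g_k^Ts+\tau')\gamma^2-2\Big(f_{k+1}-f_k+\frac{\tau'}3\Big)\gamma+g_{k+1}^Ts=0.\tag{2.1}$$

We need only a consequence of its solvability, namely A2 below.

**Assumption 2.1**

A1. $f:R^n\to R$ is of class $C^2$ and $f\ge f_{low}$. We write $\Delta=f(x_0)-f_{low}$.

A2. There is a constant $\sigma>0$ with the following property. For $x,u\in R^n$ put

$$a=g(x)^Tu,\quad b=g(x+u)^Tu,\quad D=f(x+u)-f(x),\quad \tau=\sigma\|u\|^3.$$

If $a>\tau$, $b>\tau$ and $D\ge0$, then

$$(a-\tau)(b-\tau)\le(D+\tau)^2.\tag{2.2}$$

Exchanging the two end points shows that A2 holds for $-f$ whenever it holds for $f$. The first lemma connects A2 with (2.1) and gives examples.

**Lemma 2.2** *For $f\in C^2$, each of the following implies A2.*

(a) *For every step $s$ with $f_{k+1}\le f_k$, $g_k^Ts<0$ and $g_{k+1}^Ts<0$, taken from any point, equation (2.1) has a real root for some $\sigma'\in[0,\sigma]$.*

(b) *$H$ is Lipschitz continuous with constant $12\sigma$.*

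(c) *$f$ is a ratio of two polynomials of degree at most two, with a positive denominator.*

(d) *$f=\psi\circ F$, where $F$ is as in (b) or (c), and $\psi$ is $C^2$ on an interval containing the range of $F$, with $\psi'$ concave and $0<\psi'\le1$.*

**Proof.** Let $a,b>\tau$ and $D\ge0$. For (a), take $x_k=x+u$ and $x_{k+1}=x$. The discriminant of (2.1) gives $a(b-\tau')\le(D-\tau'/3)^2$, which implies (2.2).

In the other cases we prove the stronger inequality $\sqrt{ab}\le D+\tau$. For (b), the error bound of the trapezoidal rule gives $(a+b)/2\le D+\tau$.

For (c), write

$$f(x+tu)-f(x)=\frac{at+ct^2}{1+q_1t+q_2t^2},\qquad q_1^2\le4q_2.$$

Then $D^2-ab=(c^2-q_1ac+q_2a^2)/(1+q_1+q_2)^2\ge0$.

For (d), let $m\le1$ be the mean of $\psi'$ between $F(x)$ and $F(x+u)$. By concavity, $m$ is at least the geometric mean of the two end values of $\psi'$. Now multiply the inequality for $F$ by $m$. □

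In (d), $\psi''$ need only be continuous and nonincreasing. Thus A2 does not imply that $H$ is Hölder continuous, even away from stationary points.

From now on Assumption 2.1 is in force. Let $\theta\in(0,1)$ be a sufficiently small absolute constant. Until Theorem 5.3, the constants $C$ and $O(\cdot)$ do not depend on $\theta$. Define

$$A=\theta^{-4},\quad \Lambda=n^2e^{12A},\quad \delta=\frac{\theta^4\epsilon^{3/2}}{\sqrt\sigma\,(128\Lambda)^{3/2}},\quad r=\frac{16\delta}{\epsilon},\quad \mu=\frac{\delta}{r^2}.\tag{2.3}$$

These choices give

$$\sigma(8\Lambda r)^3=\theta^8\delta,\qquad \sigma(\Lambda r)^2\le\frac{\epsilon}{8192\,n}.\tag{2.4}$$

Let $B(x)$ be a symmetric matrix with $\|B(x)-H(x)\|\le\mu$, for instance $H(x)$ itself. Put

$$M(x)=B(x)+\frac{g(x)g(x)^T}{\delta},\qquad R(x)=\Big(\frac{\|B(x)\|}{\delta}+\frac{\|g(x)\|^2}{\delta^2}\Big)^{-1/2}.$$

The radius $R(x)$ is large when the derivatives at $x$ are small. We call $x$ *concave* if $M(x)$ has an eigenvalue below $-2\mu$.

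If $\|g(x)\|>\epsilon$, then $R(x)<r/16$ and the trust region problem

$$\min\{B(x)[v]:\ g(x)^Tv=-\delta,\ \|v\|\le r\}\tag{2.5}$$

is feasible. We call $x$ *terminal* if $\|g(x)\|\le\epsilon$ or if the value of (2.5) exceeds $4\delta$.

**Algorithm 2.1**

*Step 0.* Given $x_0$, $\epsilon>0$ and $\sigma$, compute (2.3). Set $k:=0$.

*Step 1.* Put $x=x_k$. If $x$ is terminal, stop with $\bar x=x$. Otherwise let $v$ solve (2.5), draw $\zeta$ uniformly from the unit ball, and set
$$q=-v+\tfrac14R(x)\zeta.$$

*Step 2.* If $x$ is concave, let $w$ be a unit eigenvector for the least eigenvalue of $M(x)$, with $g(x)^Tw\ge0$. Set $x_{k+1}=x+\Lambda(q+6rw)$ and go to Step 6.

*Step 3.* If $f(x+\Lambda q)\le f(x)+\delta$, set $x_{k+1}=x+\Lambda q$ and go to Step 6.

*Step 4.* If $y=x+\theta^4q$ is concave, set $x_{k+1}=y$ and go to Step 6.

*Step 5.* Let $p=x+\theta^3v$. If
$$f(p)\le f(x)-\tfrac12\theta^3\delta\quad\text{and}\quad R(p)\ge\theta^2R(x),\tag{2.6}$$
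set $x_{k+1}=p$. Otherwise stop with $\bar x=x$.

*Step 6.* Set $k:=k+1$ and go to Step 1.

**Remark:**

(1). An iteration evaluates $f$, $g$ and $B$ at no more than three new points. The matrix $B$ and all choices are taken to be measurable functions of the point.

(2). The vector $q$ is an ascent direction, so the method is nonmonotone. Indeed,
$$\tfrac34\delta\le g(x)^Tq\le\tfrac54\delta,\qquad \|q\|\le\tfrac{65}{64}r.\tag{2.7}$$

(3). The proofs use A2 only for $\|u\|\le8\Lambda r$, and $8\Lambda r\le\sqrt{\epsilon/\sigma}$.

## 3. Consequences of the Interpolation Condition along a Line

The next lemma turns interpolation into overestimation. Along a sufficiently steep ascent direction, (3.2) bounds $f$ from above by a conic function with cubic corrections. Along a descent direction it gives the corresponding lower bound.

**Lemma 3.1** *Let $u\ne0$, $\tau=\sigma\|u\|^3$ and $a=|g(x)^Tu|\ge8\tau$. Let $\varsigma$ be the sign of $g(x)^Tu$, and put*
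$$\chi(t)=\varsigma\,\big(f(x+tu)-f(x)\big)-\tau t^3.$$
*If $\chi(1)>0$, then*

$$\chi(t)\ge\Big(\frac1{at}+\frac1{\chi(1)}\Big)^{-1}\quad(0<t\le1),\tag{3.1}$$

$$a-8\tau-\frac{\varsigma}{2}H(x)[u]\le\frac{a^2}{\chi(1)}.\tag{3.2}$$

**Proof.** Replacing $f$ by $-f$ if necessary, assume $\varsigma=1$. Let $a_t=a-\tau t^2$, so that $a_t\ge7a/8\ge7\tau$. At any $t\in(0,1]$ with $\chi(t)>0$, A2 for the step $tu$ gives

$$\chi'+2\tau t^2\le\frac{(\chi+2\tau t^3)^2}{t^2a_t}.$$

This is trivially true if the left side is not positive. We have

$$\frac{4\tau t\chi}{a_t}\le\tau t^2+\frac{4\tau\chi^2}{a_t^2},\qquad \frac{4\tau^2t^4}{a_t}\le\tau t^2,\qquad \frac1{t^2a_t}=\frac1{at^2}+\frac{\tau}{aa_t}.$$

Hence $\chi'\le\chi^2\big(1/(at^2)+8\tau/a^2\big)$. So

$$W(t)=\frac1{\chi(t)}-\frac1{at}+\frac{8\tau t}{a^2}$$

is nondecreasing on every interval where $\chi>0$. In particular, $1/\chi$ cannot blow up as $t$ decreases from $1$ to a positive value, so $\chi>0$ on $(0,1]$.

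Now $W(t)\le W(1)\le1/\chi(1)$ gives (3.1). Taylor's formula gives $W(0+)=-H(x)[u]/(2a^2)$, and $W(0+)\le W(1)$ is (3.2). □

We now show that if $f$ is close to a linear function on a segment, then its derivatives at the midpoint are under control.

**Lemma 3.2** *Let $\kappa>0$ and $\sigma\|u\|^3\le2^{-10}\kappa$. Suppose that*
$$|f(x+tu)-f(x)-\kappa t|\le2^{-10}\kappa\quad(|t|\le1).$$
*Then $\kappa/2\le g(x)^Tu\le2\kappa$ and $|H(x)[u]|\le32\kappa$.*

**Proof.** Divide $f$ and $\sigma$ by $\kappa$, and let $\phi(t)=f(x+tu)$. Suppose that $|t|\le1/2$ and $1/2\le\phi'(t)\le2$. Apply (3.2) at $x+tu$ to the two vectors $\pm u/2$. In both cases $1/4\le a\le1$ and $\chi(1)\ge1/4$. Hence $|\phi''(t)|\le32$.

By the mean value theorem, $|\phi'(t_0)-1|\le1/8$ for some $t_0\in(0,1/128)$. As $t$ moves from $t_0$ to $0$, the slope changes by at most $1/4$ as long as it stays in $[1/2,2]$. So it never leaves this interval, and both claims hold. □

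The last lemma of this section shows that large derivatives occur only on a small part of a line.

**Lemma 3.3** *Let $\phi(t)=f(x+tu)$ with $\|u\|=1$. Let $I$ be a closed interval of length $\ell>0$, and let $\alpha\ge8\sigma\ell^2$.*

(a) *For any interval $T$ of length $\delta$, the set $\{t\in I:\ |\phi'|\ge\alpha,\ \phi\in T\}$ has measure at most $2\delta/\alpha$.*

(b) *For $\beta,\Gamma>0$, the set $\{t\in I:\ \alpha\le|\phi'|\le\beta,\ |\phi''|\ge\Gamma\}$ has measure at most $C(\beta/\Gamma+\sigma\ell^3/\alpha)$.*

**Proof.** Put $\alpha_0=8\sigma\ell^2$. The function $\phi$ is injective on $\{t\in I:\phi'\ge\alpha_0\}$, since two points with equal values would give $49\tau^2\le\tau^2$ in (2.2). The same holds on $\{t\in I:\phi'\le-\alpha_0\}$. A change of variables proves (a).

For (b), by symmetry it suffices to treat positive slopes. Fix $\alpha'\ge\alpha$ and one sign of $\phi''$. Let $S$ be the compact set of $t\in I$ at which $\alpha'\le\phi'\le2\alpha'$, $|\phi''|\ge\Gamma$, and $\phi''$ has this sign. For $t<t'$ in $S$,

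$$\phi(t')-\phi(t)\le E:=8\alpha'^2/\Gamma+\sigma\ell^3.$$

This follows from (3.2), applied at $t$ if the sign is negative and at $t'$ if it is positive. With $t_1=\min S$ and $t_2=\max S$, we get $\phi(S)\subset[\phi(t_2)-E,\ \phi(t_1)+E]$.

Suppose that $t\in S$ and $\phi(t_2)<\phi(t)<\phi(t_1)$. Since $\phi'(t)>0$, the value $\phi(t)$ is also taken with $\phi'\le0$ in each of $(t_1,t)$ and $(t,t_2)$. By injectivity, $|\phi'|<\alpha_0$ at one of these two points. The values taken where $|\phi'|<\alpha_0$ form a set of measure at most $\alpha_0\ell$.

Therefore $\phi(S)$ has measure at most $2E+\alpha_0\ell$, and $S$ has measure at most $16\alpha'/\Gamma+10\sigma\ell^3/\alpha'$. Summing over $\alpha'=2^j\alpha\le\beta$ proves (b). □

## 4. Convergence analysis

In this section we show that Algorithm 2.1 can stop only near an $\epsilon$-stationary point. The arguments hold for every value of $\zeta$. Quantities without an argument are evaluated at $x$.

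The first lemma shows that the long step in Step 2 raises $f$ very little.

**Lemma 4.1** *If $x$ is concave and not terminal, then $f(x+\Lambda(q+6rw))\le f(x)+3\delta$.*

**Proof.** Let $N=M+\mu I$, and let $-\lambda$ be its least eigenvalue. Then $\lambda>\mu$, that is, $\lambda r^2>\delta$. We have $N[v]\le6\delta$ and $N[R\zeta/4]\le\delta/8$. Since $N+\lambda I$ is positive semidefinite,

$$N[q]\le2(N+\lambda I)[v]+2(N+\lambda I)[R\zeta/4]\le15\lambda r^2.$$

By (2.7),

$$N[q+6rw]=N[q]-12\lambda r\,w^Tq-36\lambda r^2<0.$$

Put $u=\Lambda(q+6rw)$ and $a=g^Tu$. Then $H[u]\le N[u]-a^2/\delta\le-a^2/\delta$. Also $\|u\|\le8\Lambda r$, so $\tau\le\theta^8\delta$ and $a\ge3\Lambda\delta/4\ge8\tau$. Now (3.2) gives $\chi(1)\le2\delta$, which proves the claim. □

At a point $x$ that is not concave we define a norm by

$$\|u\|_x^2=\frac{M[u]+3\mu\|u\|^2}{\delta}+\Big(\frac{g^Tu}{\delta}\Big)^2.$$

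From $M\succeq-2\mu I$ and $\|B-H\|\le\mu$ we obtain

$$\|u\|\le r\|u\|_x,\qquad |g^Tu|\le\delta\|u\|_x,\qquad |H[u]|\le3\delta\|u\|_x^2.\tag{4.1}$$

If $x$ is also not terminal, then

$$\|u\|_x\le2\|u\|/R,\qquad \|v\|_x\le3,\qquad \|q\|_x\le7/2.\tag{4.2}$$

The bound $3$ holds for every feasible point of (2.5) with objective value at most $4\delta$.

The following lemma collects the bounds on $f$ that are available at such a point.

**Lemma 4.2** *Suppose that $x$ is not concave and $u\ne0$.*

(a) *If $a=-g^Tu$ satisfies $6\mu\|u\|^2+32\sigma\|u\|^3\le a\le\delta/2$, then $f(x+u)\ge f(x)-3a$.*

(b) *If $g^Tu\ge4\delta\|u\|_x^2$, then $f(x+u)\le f(x)+g^Tu+5\delta\|u\|_x^2$.*

(c) *If $g^Tu\le-4\delta\|u\|_x^2$, then $f(x+u)\ge f(x)+g^Tu-5\delta\|u\|_x^2$.*

**Proof.** In (a), $H[u]\ge-a^2/\delta-3\mu\|u\|^2$, so the left side of (3.2) is at least $a/2$. Hence $\chi(1)\le2a$, and $f(x)-f(x+u)\le2a+\tau\le3a$.

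In (b) and (c), put $a=|g^Tu|$. By (4.1) we have $\|u\|_x\le1/4$, and then (2.4) gives $8\tau\le\delta\|u\|_x^2/2$. Thus (3.2) yields

$$\chi(1)\le\frac{a^2}{a-2\delta\|u\|_x^2}\le a+4\delta\|u\|_x^2.$$

Adding $\tau$ proves both claims. □

In particular, if $x$ is neither concave nor terminal, then

$$f(x+tq)\le f(x)+t\,g^Tq+O(\theta^8)\delta\le f(x)+\delta\quad(0\le t\le2\theta^4).\tag{4.3}$$

A *descent path* from $x$ is a continuous curve $z(t)$, $0\le t\le1$, such that $z(0)=x$, $z'(0)$ is a positive multiple of $-g(x)$, and

$$f(x)-f(z(t))>\frac\epsilon2\|z(t)-x\|\quad(t>0),\qquad f(z(1))\le f(x)-\delta.$$

We shall prove that the algorithm does not stop at a point $x$ with $\|g(x)\|>\epsilon$ from which such a path starts. We begin with Step 1.

**Lemma 4.3** *Suppose that $\|g(x)\|>\epsilon$ and that there is a descent path from $x$. Then $x$ is not terminal. If $x$ is not concave, there is a point $z$ with*

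$$f(z)=f(x)-\delta,\quad \|z-x\|\le\frac r8,\quad a:=-g^T(z-x)\ge\frac\delta4,\quad \|z-x\|_x\le\frac{3a}\delta.\tag{4.4}$$

**Proof.** Along the path put $u=z(t)-x$, $a=-g^Tu$ and $D=f(x)-f(x+u)$. Then $a/D\to1$ as $t\to0$. Let $z$ be the first point at which $a=D/4$ or $D=\delta$. At this point $a\ge D/4$ and $D\le\delta$, so $\|u\|\le2D/\epsilon\le r/8$. By (2.3) and (2.4),

$$6\mu\|u\|^2+32\sigma\|u\|^3\le\epsilon\|u\|/8\le D/4\le a.$$

If $a=D/4$, then $\chi(1)\ge3a$, and (3.2) gives $H[u]<0$. If $D=\delta$, then (3.2) gives $H[u]\le3a^2/\delta$. In either case $d=\delta u/a$ satisfies

$$g^Td=-\delta,\qquad \|d\|\le r/2,\qquad B[d]\le4\delta.$$

So $x$ is not terminal. If $x$ is not concave, Lemma 4.2(a) excludes the case $a=D/4$. Then $D=\delta$, and $\|d\|_x\le3$ completes (4.4). □

The next lemma is the main step of the analysis. The tests in Steps 3 and 4 examine only one ray. Yet, together with the unknown point $z$, they force $f$ to be nearly linear in a full neighborhood of the trial point.

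**Lemma 4.4** *If an iteration reaches Step 5 and there is a descent path from $x$, then (2.6) holds.*

**Proof.** Translate $x$ to $0$ and replace $f$ by $(f-f(x))/\delta$, dividing $B$, $\sigma$, $\mu$ and $\epsilon$ by $\delta$ as well. Thus $f(0)=0$ and $\delta=1$. Write

$$\xi(u)=g^Tu,\qquad \eta=\xi(y)\in[\tfrac34\theta^4,\tfrac54\theta^4].$$

Since Step 5 was reached, neither $0$ nor $y$ is concave, and $f(\Lambda q)>1$.

*(i) The slope at $y$.* Apply (3.1) to $u=\Lambda q$, for which $\chi(1)\ge1/2$. With (4.3), this gives

$$f(tq)=t\,\xi(q)+O(\theta^8)\quad(0\le t\le2\theta^4).$$

So Lemma 3.2 applies at $y$ with $u=y$ and $\kappa=\eta$. Hence

$$f(y)=\eta+O(\theta^8),\qquad g(y)^Ty\ge\eta/2.\tag{4.5}$$

*(ii) A hyperplane on which $f$ is high.* Put $l(u)=g(y)^T(u-y)$ and $U=\{u:\|u\|_x\le25\theta^3\}$. For $u\in U$ we have $\|u-y\|\le26\theta^3r$. By Lemma 4.2(a) at $y$,

$$u\in U,\quad l(u)=-\theta^5\quad\Longrightarrow\quad f(u)\ge\eta-4\theta^5.\tag{4.6}$$

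Consider the convex set

$$Z=\{u\in U:\ \theta^5\le\xi(u)\le\eta-5\theta^5\}.$$

Lemma 4.2(b) gives $f<\eta-4\theta^5$ on $Z$, so $l\ne-\theta^5$ on $Z$. Moreover $y/2\in Z$, and $l(y/2)\le-\eta/4$ by (4.5). Therefore

$$l<-\theta^5\ \text{ on }Z,\qquad l(u)>0\ \text{ whenever }2y-u\in Z.\tag{4.7}$$

*(iii) Near linearity below the current level.* We claim that

$$f(s)=\xi(s)+O(\theta^4)\quad\text{if }\ \|s\|_x\le4\theta^3\ \text{ and }\ \xi(s)\le-\theta^3/2.\tag{4.8}$$

The lower bound follows from Lemma 4.2(c). For the upper bound take $z$ and $a$ from Lemma 4.3. Parametrize the line through $z$ and $s$ by the value of $\xi$:

$$u(t)=s+(t-\xi(s))\,\frac{s-z}{a+\xi(s)},\qquad \phi(t)=f(u(t)).$$

Then $\xi(u(t))=t$ and $u(-a)=z$. By (4.4), $\|u'\|_x\le4$. Hence $\|u(t)\|_x\le21\theta^3$ for $0\le t\le2\theta^4$.

It follows that $u(\eta-5\theta^5)\in Z$ and $2y-u(\eta+5\theta^5)\in Z$. By (4.7), $l(u(t_1))=-\theta^5$ for some $t_1$ with $|t_1-\eta|\le5\theta^5$. By (4.6),

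$$\phi(t_1)\ge t_1-9\theta^5.$$

On the other hand, $\phi(\theta^5)\le2\theta^5$ by Lemma 4.2(b). Let $t_0$ be the last point of $[\theta^5,t_1]$ with $\phi(t_0)=2\theta^5$. The mean value theorem gives $m\in(t_0,t_1)$ with

$$\phi'(m)\ge1-O(\theta),\qquad 0<\phi(m)=O(\theta^4).$$

The last estimate again uses Lemma 4.2(b).

Now apply Lemma 3.1 at $u(m)$ to the descent vector $z-u(m)$. Its slope has magnitude $(a+m)\phi'(m)\ge1/8$. Its length is at most $r$, so $\tau\le\theta^8$ and $\chi(1)\ge1/2$. The point $s$ corresponds to the parameter $(m-\xi(s))/(a+m)\in(0,1)$. Thus (3.1) yields

$$\phi(m)-f(s)\ge\Big(\frac1{(m-\xi(s))\,\phi'(m)}+2\Big)^{-1}\ge|\xi(s)|-O(\theta^4).$$

This proves (4.8). Taking $s=p$ gives the first inequality in (2.6).

*(iv) The derivatives at $p$.* Let $\|w\|_x\le1/2$ and $u=\theta^3(w-v)/4$. Then $\xi(u)\in[\theta^3/8,\,3\theta^3/8]$, and (4.8) applies at $p+tu$ for all $|t|\le1$. Lemma 3.2 with $\kappa=\xi(u)$ gives

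$$g(p)^T(w-v)=O(1),\qquad H(p)[w-v]=O(\theta^{-3}).$$

Using this for $w$, $-w$ and $0$, we find $g(p)^Tw=O(1)$ and $H(p)[w]=O(\theta^{-3})$. By (4.2), every $w$ with $\|w\|\le R/4$ is allowed. Since also $\mu\le R^{-2}$, we conclude that

$$R(p)^{-2}=\|B(p)\|+\|g(p)\|^2=O(\theta^{-3})R^{-2}\le\theta^{-4}R^{-2}.\qquad\square$$

We can now describe the output of the algorithm.

**Theorem 4.5** *Suppose that Assumptions A1 and A2 hold and that Algorithm 2.1 stops at $\bar x$.*

(a) *There is an $\epsilon$-stationary point within distance $\delta/\epsilon\le\sqrt{\epsilon/\sigma}$ of $\bar x$.*

(b) *If $g$ is $L$-Lipschitz, the iteration $z_{i+1}=z_i-g(z_i)/L$ with $z_0=\bar x$ reaches an $\epsilon$-stationary point in at most $\lceil2L\delta/\epsilon^2\rceil\le1+L/\sqrt{\sigma\epsilon}$ steps.*

**Proof.** We may assume that $\|g(\bar x)\|>\epsilon$. By Lemmas 4.3 and 4.4, there is no descent path from $\bar x$.

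If (a) failed, the solution of $z'=-g(z)/\|g(z)\|$ with $z(0)=\bar x$ would exist up to time $\delta/\epsilon$. Along it $f$ would decrease at a rate greater than $\epsilon$, giving a descent path.

For (b), suppose that $\|g(z_i)\|>\epsilon$. Moving a distance $t>0$ along $[z_i,z_{i+1}]$ lowers $f$ by at least

$$t\|g(z_i)\|-Lt^2/2>\epsilon t/2,$$

and the whole step lowers $f$ by more than $\epsilon^2/(2L)$. So $\lceil2L\delta/\epsilon^2\rceil$ such steps would form a descent path. □

## 5. Complexity analysis

Step 5 lowers $f$ and may shrink $R$ by a constant factor. Steps 2 and 3 may raise $f$, but we shall see that they typically enlarge $R$ by a much greater factor. To combine the two effects, define

$$\Psi(x)=\begin{cases}R(x)^{-1/2}\exp\big(A(f(x)-f_{low})/\delta\big)&\text{if }\|g(x)\|>\epsilon,\\ 0&\text{otherwise.}\end{cases}$$

The next lemma says that a random point of a ball rarely has both a moderate function value and large derivatives. This is the source of the dependence on $n$.

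**Lemma 5.1** *Let $Y$ be uniformly distributed in a ball of radius $s\le\Lambda r$. For every real number $F$,*

$$\mathbb E\big[\Psi(Y)\,\mathbf 1_{\{f(Y)\le F\}}\big]\le C\sqrt{n/s}\,\exp\big(A(F-f_{low})/\delta\big).$$

**Proof.** Fix an interval $T$ of length $\delta$ and a number $t\in(0,1]$, and put $b=ts/n$. We first show that

$$\mathbb P\big(f(Y)\in T,\ \|g(Y)\|>\epsilon,\ R(Y)\le b\big)\le Ct^{2/3}.\tag{5.1}$$

We use two elementary facts.

First, suppose that a subset of the ball meets every line in a fixed direction in measure at most $m$. Then it has probability at most $\sqrt n\,m/s$, because the ratio of the volumes of the unit balls of $R^{n-1}$ and $R^n$ is at most $\sqrt n$.

Second, fix a vector $g$ and a symmetric matrix $H$. A uniform unit vector $u$ satisfies

$$\frac{\|g\|}{8\sqrt n}\le|g^Tu|\le\frac{4\|g\|}{\sqrt n},\qquad |H[u]|\ge\frac{\|H\|}{128n}\tag{5.2}$$

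with probability at least $1/4$. To see this, write $u=G/\|G\|$ with $G$ standard Gaussian. By Markov's inequality, the events $\|G\|^2>4n$ and $|g^Tu|>4\|g\|/\sqrt n$ have probabilities at most $1/4$ and $1/16$. Each of the events $|g^TG|<\|g\|/4$ and $|H[G]|<\|H\|/32$ has probability at most $\mathbb P(|G_1|<1/4)<1/5$. For the latter event, diagonalize $H$, condition on all coordinates except one with the largest absolute eigenvalue, and note that $G_1^2$ has a decreasing density.

Put $\alpha=\epsilon/(8\sqrt n)$. By (2.4), $\alpha\ge8\sigma(2s)^2$, so Lemma 3.3 applies on every chord of the ball. When $\|g\|>\epsilon$ we have $R^{-2}\le\|H\|/\delta+2\|g\|^2/\delta^2$. The event in (5.1) therefore splits into two cases. In each we choose $u$ independently of $Y$ and apply Fubini's theorem, losing a factor $4$ by (5.2).

*case a:* $\|g(Y)\|\ge\delta/(2b)$. Under (5.2), the slope along $u$ is at least $\max\{\alpha,\ \delta/(16b\sqrt n)\}$ in magnitude. By Lemma 3.3(a), such points with $f\in T$ occupy measure at most $32b\sqrt n$ on each chord. This case has probability at most $128nb/s=128t$.

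*case b:* $\|g(Y)\|<\delta/(2b)$ and $\|H(Y)\|\ge\delta/(2b^2)$. Under (5.2), the point belongs to the set in Lemma 3.3(b) with

$$\beta=\frac{2\delta}{b\sqrt n},\qquad \Gamma=\frac{\delta}{256nb^2}.$$

Cut each chord into at most $3t^{-1/3}$ pieces of length at most $st^{1/3}$. This case then has probability at most

$$\frac{C\sqrt n}{s}\,t^{-1/3}\Big(b\sqrt n+\frac{\sigma s^3t\sqrt n}{\epsilon}\Big)=Ct^{2/3}\Big(1+\frac{n\sigma s^2}{\epsilon}\Big)\le2Ct^{2/3}.$$

This proves (5.1). Since $2/3>1/2$, integrating this tail bound gives

$$\mathbb E\big[R(Y)^{-1/2}\,\mathbf 1_{\{f(Y)\in T,\ \|g(Y)\|>\epsilon\}}\big]\le C\sqrt{n/s}.$$

Apply it to $T=(F-(j+1)\delta,\ F-j\delta]$ for $j=0,1,\dots$, and sum the resulting geometric series. □

Step 4 need not make progress by itself, but it is followed by Step 2 or by termination. We account for this by a discount at concave points. Let $\nu=n^{-1/2}e^{-2A}$, and put

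$$\Phi(x)=\begin{cases}\nu\Psi(x)&\text{if }x\text{ is concave},\\ \Psi(x)&\text{otherwise.}\end{cases}$$

Let $\Phi_k=\Phi(x_k)$ if $x_k$ is generated, and $\Phi_k=0$ otherwise.

**Lemma 5.2** *For every $k\ge0$ we have $\mathbb E\,\Phi_{k+1}\le\frac12\mathbb E\,\Phi_k$.*

**Proof.** Condition on $x_k=x$, which we may assume is not terminal. The candidates in Steps 2 and 3 are uniform in balls of radius $\Lambda R(x)/4$. If such a candidate becomes $x_{k+1}$, its function value is at most $f(x)+3\delta$, by Lemma 4.1 or by the test in Step 3. By Lemma 5.1, either step contributes at most

$$Ce^{3A}\sqrt{n/\Lambda}\,\Psi(x)=Ce^{-A}\nu\Psi(x)\le Ce^{-A}\Phi(x)$$

to the conditional expectation.

Steps 4 and 5 occur only if $x$ is not concave, so that $\Phi(x)=\Psi(x)$. The point $y$ is uniform in a ball of radius $\theta^4R(x)/4$, and $f(y)\le f(x)+\delta$ by (4.3). It is accepted only if it is concave. By Lemma 5.1, Step 4 contributes at most

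$$\nu\,Ce^{A}\theta^{-2}\sqrt n\,\Psi(x)=C\theta^{-2}e^{-A}\Phi(x).$$

By (2.6), Step 5 contributes at most $\theta^{-1}e^{-1/(2\theta)}\Phi(x)$. Since $A=\theta^{-4}$, the sum of these factors is below $1/2$ when $\theta$ is small. □

We now fix $\theta$ and state the main result.

**Theorem 5.3** *Suppose that Assumptions A1 and A2 hold. Let $\epsilon>0$ and $\omega\in(0,1)$, and put*

$$K_0=2+\frac{\|g(x_0)\|^2}{\epsilon^2}+\frac{\|H(x_0)\|}{\sqrt{\sigma\epsilon}}.$$

*With probability at least $1-\omega$, Algorithm 2.1 stops after at most*

$$C_*\Big(n^3\sqrt\sigma\,\Delta\,\epsilon^{-3/2}+\log\frac{nK_0}{\omega}\Big)\tag{5.3}$$

*iterations, where $C_*$ is an absolute constant. Its output lies within distance $\sqrt{\epsilon/\sigma}$ of an $\epsilon$-stationary point.*

*If $g$ is also $L$-Lipschitz, then at most $1+L/\sqrt{\sigma\epsilon}$ gradient steps with step size $1/L$, started from the output, reach an $\epsilon$-stationary point.*

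**Proof.** If $x_k$ is generated and is not terminal, then $R(x_k)<\delta/\epsilon$, and hence $\Phi_k\ge\nu\sqrt{\epsilon/\delta}$. Also

$$\Big(\frac{\delta}{\epsilon R(x_0)}\Big)^2=\frac{\delta\|B(x_0)\|+\|g(x_0)\|^2}{\epsilon^2}\le K_0.$$

By Lemma 5.2 and Markov's inequality, the probability that $x_{k+1}$ is generated is at most

$$2^{-k}\sqrt n\,K_0^{1/4}\exp\big(2A+A\Delta/\delta\big).$$

By (2.3), $1/\delta$ is an absolute constant times $n^3\sqrt\sigma\,\epsilon^{-3/2}$. This gives (5.3). The remaining statements are Theorem 4.5. □

**Remark:** If $H$ is uniformly continuous with any known modulus, then $B(x)$ can be formed from $n$ gradient differences. The modulus affects only the length of the difference step. The method then uses function values and gradients alone, as in [1], and the number of evaluations in (5.3) is multiplied by $n+1$.

## 6. Conclusions

Solvability of the conic cubic interpolation equation on descent steps is a smoothness condition in its own right. It allows unbounded horizontal vectors and Hessians that are not Hölder continuous. For twice continuously differentiable objectives that are bounded below and have a Lipschitz gradient, it improves the $O(\epsilon^{-2})$ guarantee to $O(\epsilon^{-3/2})$ with high probability in every fixed dimension. The dependence on the dimension is polynomial.

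The result concerns evaluation complexity. The constant $C_*$ is far too large for Algorithm 2.1 to be practical, and the algorithm must be given $\sigma$. We do not know whether the randomization and the factor $n^3$ can be removed, or whether the dependence on $L$ can be made logarithmic.
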